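# A short pathwise proof of convergence for primal-dual splitting with random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the almost sure weak convergence of two known primal-dual methods for constrained convex optimization, one with random binary projections and one with randomized Kaczmarz projections. The assumptions are those of the original theorems. The Hilbert spaces are separable, a primal-dual solution satisfying the constraints exists, and the usual strict step-size inequality holds. The draws are independent and, in each window of a fixed number of iterations, each constraint set has at least once a probability of being used that is bounded away from zero.

After a shift of the dual variable, every realization of either method is Fejér monotone in a weighted product norm. Probability then enters only through the expectation of one series with a deterministic bound. The proof needs no conditional expectations, supermartingales or stochastic quasi-Fejér sequences.

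**Keywords:** constrained convex optimization, primal-dual splitting, Fejér monotonicity, random projections.

# Chapter 1. Introduction

## 1.1 State of the art and context

This note concerns the convergence analysis of randomized methods for the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces. The data are proper lower semicontinuous convex functions $f$ on $\mathcal H$ and $g$ on $\mathcal G$, a differentiable convex function $h\colon\mathcal H\to\mathbb R$ whose gradient is $\mu^{-1}$-Lipschitz for some $\mu>0$, a bounded linear operator $L\colon\mathcal H\to\mathcal G$, and closed convex sets $C_1,\dots,C_m\subset\mathcal H$ with nonempty intersection $C$. The task is to find
$$
x\in C\cap\operatorname{argmin}\,(f+g\circ L+h)
\quad\text{and}\quad
u\in\operatorname{argmin}\,\big(g^*+(f+h)^*\circ(-L^*)\big).
$$

For $C=\mathcal H$, this problem is solved by the methods of Chambolle and Pock [7] (when $h=0$), Condat [9] and Vũ [14]. Briceño-Arias and López Rivera [6] added a projection onto $C$. The thesis [1] projects instead onto a single $C_i$, selected either by a coin flip along a prescribed order or by a random draw. Its main results, [1, Theorems 2.1 and 3.1], assert almost sure weak convergence for these two rules.

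The simplest earlier proof that we know is due to Briceño-Arias, Deride and Vega [5, Theorem 3.1], who treat both rules together in the wider setting of monotone inclusions. Both [1] and [5] build a Lyapunov function involving two consecutive iterations and show that it decreases in conditional expectation. They conclude with the Robbins–Siegmund theorem [13] and the stochastic quasi-Fejér technique of Combettes and Pesquet [8].

Our aim is to prove both theorems of [1] without that machinery. We take
$$w^k=u^k+\gamma L(\bar x^k-x^k)$$
as the dual state. The extrapolation then disappears, and the projection acts on $x^k$ while leaving $w^k$ unchanged. As a result, the distance from $(x^k,w^k)$ to each solution is nonincreasing, whichever sets are drawn.

The ingredients have precedents.

- Without projections, the iteration in $(x^k,w^k)$ is the TriPD method of Latafat, Freris and Patrinos. They proved its Fejér monotonicity in a block-diagonal metric, in finite dimension [11, Theorem II.5]. Inequality (1.5) below is essentially theirs with a projection term added, and we prove it in full.
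- The shifted dual vector occurs in [6, (3.17)], where it serves to show that a Lyapunov function is nonnegative. Iteration-dependent operators are discussed in [6, Remark 3.3(ii)].
- Pathwise Fejér monotonicity is a known tool for random feasibility methods [10]. Our handling of bounded gaps between activations is the classical one for almost cyclic projections [2]. The window hypothesis that covers both rules is adapted from [5].

The contribution here is to recognize the methods of [1] as a TriPD step followed by a projection, and to derive the short proof from this.

The rest of this chapter contains the deterministic part of the argument. Chapter 2 contains the probabilistic part, Chapter 3 deduces the two theorems of [1], and Chapter 4 compares the proofs.

## 1.2 Notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Weak cluster points are always sequential. For a nonempty closed convex set $D$, the projector is $P_D$ and the distance function is $d_D$. We put $I=\{0,1,\dots,m\}$ and $C_0=\mathcal H$, so that the index $0$ means that no projection is made.

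We use the following textbook facts.

**(F1)** If $\varphi$ is proper, lower semicontinuous and convex and $\lambda>0$, then $\partial\varphi$ is monotone, and $p=\operatorname{prox}_{\lambda\varphi}y$ if and only if $(y-p)/\lambda\in\partial\varphi(p)$.

**(F2)** For $y\in\mathcal H$ and $z\in D$, we have $\|P_Dy-z\|^2+\|P_Dy-y\|^2\le\|y-z\|^2$ [3, Proposition 4.16]. The function $d_D$ is convex and $1$-Lipschitz, hence weakly lower semicontinuous.

**(F3)** (Baillon–Haddad) For $x,y\in\mathcal H$, we have $\langle\nabla h(x)-\nabla h(y)\mid x-y\rangle\ge\mu\|\nabla h(x)-\nabla h(y)\|^2$ [3, Corollary 18.17].

**(F4)** (Opial) Let $Z$ be a nonempty subset of a Hilbert space. If $(\|z^k-z\|)_k$ converges for every $z\in Z$ and every weak cluster point of $(z^k)_k$ lies in $Z$, then $(z^k)_k$ converges weakly to a point of $Z$ [3, Lemma 2.47].

## 1.3 Alternative formulation and preliminaries

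The theorems of [1] are stated for the optimality system of Problem 1.1. That system is equivalent to Problem 1.1 when $0$ lies in the strong relative interior of $L(\operatorname{dom}f)-\operatorname{dom}g$. We work with it directly.

**Problem 1.2** With the data of Problem 1.1, define
$$
M(x,u)=\big(\partial f(x)+\nabla h(x)+L^*u\big)\times\big(\partial g^*(u)-Lx\big).
$$
Find a point of
$$
Z=\{(x,u)\in C\times\mathcal G\mid 0\in M(x,u)\},
$$
which is assumed to be nonempty.

The operator $M$ is the sum of the subdifferential of $(x,u)\mapsto f(x)+h(x)+g^*(u)$ and a bounded skew linear operator, so it is maximally monotone [4, Proposition 2.7]. Its graph therefore has the standard closedness property [3, Proposition 20.38]:
$$
r^n\in Mz^n,\quad z^n\rightharpoonup z,\quad r^n\to0\quad\Longrightarrow\quad0\in Mz.\tag{1.1}
$$

The next result involves no randomness.

**Proposition 1.3** *In the setting of Problem 1.2, let $\tau>0$ and $\gamma>0$ satisfy*
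$$
\kappa:=\frac1\tau-\frac1{2\mu}-\gamma\|L\|^2>0.\tag{1.2}
$$
*Let $(x^0,\bar x^0,u^0)\in\mathcal H\times\mathcal H\times\mathcal G$, let $(\varepsilon_k)_{k\ge1}$ be any sequence in $I$, and iterate*
$$
(\forall k\ge0)\quad
\left\lfloor
\begin{aligned}
u^{k+1}&=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\
p^{k+1}&=\operatorname{prox}_{\tau f}\big(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))\big)\\
x^{k+1}&=P_{C_{\varepsilon_{k+1}}}p^{k+1}\\
\bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.
\end{aligned}\right.\tag{1.3}
$$
*Given $(\hat x,\hat u)\in Z$, set*
$$
w^k=u^k+\gamma L(\bar x^k-x^k),\qquad
V_k=\frac{\|x^k-\hat x\|^2}{\tau}+\frac{\|w^k-\hat u\|^2}{\gamma}.\tag{1.4}
$$

*(i) For every $k\ge0$,*
$$
V_k-V_{k+1}\ \ge\ \kappa\|p^{k+1}-x^k\|^2+\frac{\|u^{k+1}-w^k\|^2}{\gamma}+\frac{\|x^{k+1}-p^{k+1}\|^2}{\tau}.\tag{1.5}
$$

*(ii) We have $\sum_{k\ge1}\|x^k-p^k\|^2\le\tau V_0$ and $p^{k+1}-p^k\to0$.*

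*(iii) If $d_{C_i}(p^k)\to0$ for every $i\in\{1,\dots,m\}$, then $(x^k,u^k)_k$ converges weakly to a point of $Z$.*

**Proof.** (i) Abbreviate $(x,w)=(x^k,w^k)$ and $(p,u,x^+,w^+)=(p^{k+1},u^{k+1},x^{k+1},w^{k+1})$. By (1.3) and (1.4),
$$
u=\operatorname{prox}_{\gamma g^*}(w+\gamma Lx),\qquad w^+-u=\gamma L(p-x).\tag{1.6}
$$
Hence (F1) gives
$$
\frac{x-p}{\tau}-L^*u-\nabla h(x)\in\partial f(p),\qquad
\frac{w-w^+}{\gamma}+Lp\in\partial g^*(u).\tag{1.7}
$$
We also have $-L^*\hat u-\nabla h(\hat x)\in\partial f(\hat x)$ and $L\hat x\in\partial g^*(\hat u)$. Add the resulting monotonicity inequalities for $\partial f$ and $\partial g^*$, in which the terms containing $L$ cancel. With $q=\nabla h(x)-\nabla h(\hat x)$ and (F3), we get
$$
\begin{aligned}
\frac{\langle x-p\mid p-\hat x\rangle}{\tau}+\frac{\langle w-w^+\mid u-\hat u\rangle}{\gamma}
&\ge\langle q\mid p-\hat x\rangle\\
&\ge\mu\|q\|^2-\|q\|\,\|p-x\|\ \ge\ -\frac{\|p-x\|^2}{4\mu}.
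\end{aligned}
$$
Multiply by $2$ and write the scalar products on the left in terms of squared norms:
$$
\begin{aligned}
&\frac{\|x-\hat x\|^2-\|p-\hat x\|^2-\|p-x\|^2}{\tau}\\
&\qquad+\frac{\|w-\hat u\|^2-\|w^+-\hat u\|^2-\|u-w\|^2+\|w^+-u\|^2}{\gamma}\ \ge\ -\frac{\|p-x\|^2}{2\mu}.
\end{aligned}
$$
By (1.6), $\|w^+-u\|\le\gamma\|L\|\|p-x\|$. By (F2) and $\hat x\in C$, we have $\|p-\hat x\|^2\ge\|x^+-\hat x\|^2+\|x^+-p\|^2$. Inserting these two bounds gives (1.5).

(ii) The sum over $k$ of the right-hand side of (1.5) is at most $V_0$. This proves the bound on the series and shows that
$$
p^{k+1}-x^k\to0,\qquad u^{k+1}-w^k\to0,\qquad x^k-p^k\to0.\tag{1.8}
$$
Adding the first and third limits gives $p^{k+1}-p^k\to0$.

(iii) By (1.6) and (1.8), $w^k-u^k\to0$, and hence $w^{k+1}-w^k\to0$. Thus (1.7), (1.8) and the Lipschitz continuity of $\nabla h$ yield
$$
M(p^{k+1},u^{k+1})\ni\Big(\frac{x^k-p^{k+1}}{\tau}+\nabla h(p^{k+1})-\nabla h(x^k),\ \frac{w^k-w^{k+1}}{\gamma}\Big)\to0.
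$$
Let $(\tilde x,\tilde u)$ be a weak cluster point of $(x^k,w^k)_k$. It is also one of $(p^k,u^k)_k$, so $0\in M(\tilde x,\tilde u)$ by (1.1). The hypothesis and (F2) give $d_{C_i}(\tilde x)=0$ for every $i$. Therefore $(\tilde x,\tilde u)\in Z$.

Equip $\mathcal H\times\mathcal G$ with the equivalent Hilbert norm $(\|x\|^2/\tau+\|u\|^2/\gamma)^{1/2}$. By (i), the distance from $(x^k,w^k)$ to each point of $Z$ is nonincreasing. By (F4), $(x^k,w^k)_k$ converges weakly to a point of $Z$. Since $w^k-u^k\to0$, so does $(x^k,u^k)_k$. $\square$

# Chapter 2. Random projections in convex optimization

It remains to check that random indices satisfy the hypothesis of Proposition 1.3(iii) with probability one.

**Theorem 2.1** *In the setting of Problem 1.2, let $\tau>0$ and $\gamma>0$ satisfy (1.2), and let $(x^0,\bar x^0,u^0)\in\mathcal H\times\mathcal H\times\mathcal G$. Let $(\varepsilon_k)_{k\ge1}$ be independent $I$-valued random variables. Suppose that there are $\zeta>0$ and an integer $N\ge1$ such that, for every $i\in\{1,\dots,m\}$, the set*
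$$
K_i=\{k\ge1\mid\mathbb P(\varepsilon_k=i)\ge\zeta\}
$$
*meets every block of $N$ consecutive positive integers. Then the sequence $(x^k,u^k)_k$ generated by (1.3) converges weakly $\mathbb P$-a.s. to a $Z$-valued random variable.*

**Proof.** Fix $(\hat x,\hat u)\in Z$ and $i\in\{1,\dots,m\}$. Proposition 1.3 applies to every realization, and $V_0$ is deterministic.

The point $p^k$ is a function of the finitely-valued variables $\varepsilon_1,\dots,\varepsilon_{k-1}$, so it is a random variable independent of $\varepsilon_k$. On the event $\{\varepsilon_k=i\}$ we have $d_{C_i}(p^k)=\|x^k-p^k\|$. Monotone convergence and Proposition 1.3(ii) therefore give
$$
\zeta\,\mathbb E\sum_{k\in K_i}d_{C_i}^2(p^k)
\ \le\ \sum_{k\in K_i}\mathbb E\big[\mathbf 1_{\{\varepsilon_k=i\}}\,d_{C_i}^2(p^k)\big]
\ \le\ \mathbb E\sum_{k\ge1}\|x^k-p^k\|^2
\ \le\ \tau V_0.\tag{2.1}
$$
Hence, almost surely, $d_{C_i}(p^k)\to0$ as $k\to\infty$ in $K_i$.

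For each $k\ge1$, choose $l(k)\in K_i\cap\{k,\dots,k+N-1\}$. Since $p^{j+1}-p^j\to0$,
$$
d_{C_i}(p^k)\le d_{C_i}(p^{l(k)})+\sum_{j=k}^{k+N-1}\|p^{j+1}-p^j\|\to0\qquad\mathbb P\text{-a.s.}
$$
There are finitely many indices $i$, so Proposition 1.3(iii) gives weak convergence to a point of $Z$ on an event of probability one.

Off that event, define the limit to be $(\hat x,\hat u)$. Its scalar product with any fixed vector is a pointwise limit of measurable functions. Since $\mathcal H\times\mathcal G$ is separable, this implies that the limit is measurable [12]. $\square$

**Remark 2.2** The hypothesis of Proposition 1.3(iii) served only to show that $\tilde x\in C$. The inclusion $0\in M(\tilde x,\tilde u)$ already makes $\tilde x$ a minimizer of $f+g\circ L+h$. Consequently, if all minimizers lie in $C$, the conclusion of Proposition 1.3(iii) holds for every sequence of indices (compare [1, Remark 2.2] and [5, Theorem 3.1(i)]).

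# Chapter 3. Random binary and randomized Kaczmarz projections

We now obtain the two theorems of [1]. Both are stated in the setting of Problem 1.2, with $x^0=\bar x^0\in\mathcal H$, $u^0\in\mathcal G$, and
$$
\tau\in\,]0,2\mu[,\qquad\gamma>0,\qquad\|L\|^2<\frac1\gamma\Big(\frac1\tau-\frac1{2\mu}\Big).
$$
We assume all of this throughout the chapter. The last inequality is exactly (1.2).

**Corollary 3.1** (Random binary projections; [1, Theorem 2.1]) *Let $(D_k)_{k\ge1}$ take values in $\{C_1,\dots,C_m\}$. Suppose that, for some $N$, each $C_i$ occurs among any $N$ consecutive terms. Let $(e_k)_{k\ge1}$ be independent $\{0,1\}$-valued random variables with $\inf_k\mathbb P(e_k=1)>0$. Run (1.3) with its third line replaced by*
$$
x^{k+1}=p^{k+1}+e_{k+1}\big(P_{D_{k+1}}p^{k+1}-p^{k+1}\big).\tag{3.1}
$$
*Then $(x^k,u^k)_k$ converges weakly $\mathbb P$-a.s. to a $Z$-valued random variable.*

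**Proof.** Deleting repetitions, we may assume that $C_1,\dots,C_m$ are distinct. Write $D_k=C_{j(k)}$ with $j(k)\in\{1,\dots,m\}$, and put $\varepsilon_k=e_k\,j(k)$. These variables are independent, and (3.1) is the third line of (1.3). With $\zeta=\inf_k\mathbb P(e_k=1)$, we have $K_i=\{k\mid D_k=C_i\}$, so Theorem 2.1 applies. $\square$

**Corollary 3.2** (Randomized Kaczmarz projections; [1, Theorem 3.1]) *Let $(\varepsilon_k)_{k\ge1}$ be independent $I$-valued random variables with $\inf_k\mathbb P(\varepsilon_k=i)>0$ for every $i\in\{1,\dots,m\}$. Then the sequence $(x^k,u^k)_k$ generated by (1.3) converges weakly $\mathbb P$-a.s. to a $Z$-valued random variable.*

**Proof.** Apply Theorem 2.1 with $N=1$ and $\zeta=\min_{1\le i\le m}\inf_k\mathbb P(\varepsilon_k=i)$. $\square$

# Chapter 4. Conclusions

Both convergence theorems of [1] follow, under their original hypotheses, from the deterministic inequality (1.5) and the expectation bound (2.1). The outside results used are (F1)–(F4), the closedness property (1.1), and Pettis' measurability theorem. These are general facts on which the earlier proofs also rely. The table lists the steps that have been removed.

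| Step | In [1] and [5] | Here |
|---|---|---|
| Lyapunov function | Quadratic form in $(x^k,u^k,p^k-x^{k-1})$ with a cross term, whose positivity must be proved | Weighted sum of two squared distances |
| Terms containing $L$ | Telescoped across two iterations, then bounded by Young's inequality with two tuned constants | Cancel within one iteration, leaving one bound by $\Vert L\Vert$ |
| Decrease | In conditional expectation | Along every realization |
| Summability | Robbins–Siegmund theorem | Telescoping sum and (2.1) |
| Null sets depending on the solution | Countable dense subset of $Z$, in [1, Proposition 1.3(ii)] or through [8] | Do not arise |

The theorem of [5] also covers monotone inclusions with parallel sums and averaged operators, which we have not treated. The steps in the middle column do not come from that extra generality: all of them remain when its proof is specialized to Problem 1.2.

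# Bibliography

Numbering within [5], [6] and [11] refers to the arXiv versions.

[1] The source thesis, Departamento de Matemática. Chapter 2, *Random binary projections in convex optimization*, and Chapter 3, *Randomized Kaczmarz projections in convex optimization*. The author and title are omitted in the copy consulted.

[2] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38 (1996).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] L. M. Briceño-Arias and P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.* 21 (2011).

[5] L. Briceño-Arias, J. Deride and C. Vega, Random activations in primal-dual splittings for monotone inclusions with a priori information, *J. Optim. Theory Appl.* 192 (2022). arXiv:2011.02652.

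[6] L. Briceño-Arias and S. López Rivera, A projected primal-dual splitting for solving constrained monotone inclusions, arXiv:1805.11687. Journal version in *J. Optim. Theory Appl.* 180 (2019).

[7] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[8] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015). arXiv:1404.7536.

[9] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).

[10] N. Hermer, D. R. Luke and A. Sturm, Random function iterations for consistent stochastic feasibility, *Numer. Funct. Anal. Optim.* 40 (2019). arXiv:1808.05426.

[11] P. Latafat, N. M. Freris and P. Patrinos, A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization, *IEEE Trans. Automat. Control* 64 (2019). arXiv:1706.02882.

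[12] B. J. Pettis, On integration in vector spaces, *Trans. Amer. Math. Soc.* 44 (1938).

[13] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 1971.

[14] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* 38 (2013).
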